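\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\est}[1]{\widehat{\mathbf{#1}}}

\title{\LARGE \bf A short proof of the single-trajectory bound for identifying partially observed linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'acz, Petreczky and Dar\'oczy bounded the error of the empirical Ho-Kalman algorithm for a linear switched system observed along one trajectory. Their proof rests on the theory of weakly dependent processes. We give a short, self-contained proof of their theorem, with the same hypotheses and constants, in which no dependence coefficient is estimated. Each term of the empirical Markov parameter of a word of length $k$ is exactly unbiased given everything that happened more than $k$ steps earlier. The error is therefore a sum of $k+1$ martingales with bounded increments. The argument also gives smaller constants and needs less stability.
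\end{abstract}

\section{Introduction}
\label{sec:intro}

This note concerns the \emph{Linear Switched System (LSS)}
\begin{equation}
\label{eq:sys}
\begin{cases}
\bx(t+1)=A_{\bq(t)}\bx(t)+B_{\bq(t)}\bu(t)+\bw(t)\\
\by(t)=C\bx(t)+D\bu(t)+\bv(t)
\end{cases}
\end{equation}
with hidden state $\bx(t)\in\mathbb{R}^n$ and noises $\bw(t),\bv(t)$. The input $\bu(t)\in\mathbb{R}^m$, the output $\by(t)\in\mathbb{R}$ and the mode $\bq(t)\in Q=\{1,\ldots,n_Q\}$ are recorded for $t=0,\ldots,N$. The empirical Ho-Kalman algorithm turns input-output correlations of this record into estimates of the system matrices. By the main theorem of R\'acz, Petreczky and Dar\'oczy \cite{RPD}, its error is $O(1/\sqrt N)$ with high probability, with explicit constants.

\textbf{Contribution.}
We reprove that theorem in full (Theorem~\ref{thm:main}~b)) by deriving a sharper one (Theorem~\ref{thm:main}~a)). The proof has one main step, the conditional identity \eqref{eq:key}. With it, the only probabilistic tools needed are Hoeffding's lemma and the inequalities of H\"older and Markov. No result of \cite{RPD} is used.

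\textbf{Motivation.}
Most of the work in \cite{RPD} goes into measuring how fast the products of outputs and past inputs forget the past. The \emph{law} of such a product does depend on the whole past. Its \emph{conditional mean}, however, is constant beyond a finite lag, and for bounded variables this already implies concentration.

\textbf{Related work: system identification.}
The algorithm comes from \cite{Cox,Rouphael} and uses the row and column selections studied in \cite{Bastug}. We analyze it unchanged.

\textbf{Related work: finite-sample bounds.}
We know of no earlier proof of the theorem besides that of \cite{RPD}. Other bounds concern independent trajectories of an LSS \cite{Sarkar}, least squares for linear \cite{Oymak} and bilinear \cite{Sattar} systems, or prediction error minimization \cite{PLLD}.

The closest argument to ours is due to Hazan, Kakade and Singh \cite[Lemma~21]{HKS}. They observed that state-input products of a fully observed, non-switched system with random sign inputs are conditionally unbiased, and they invoked martingale concentration. Identity \eqref{eq:key} carries their observation over to \eqref{eq:sys}. Splitting a sum into residue classes is Hoeffding's device for finitely dependent sequences \cite[Section~5]{Hoeffding}, extended in \cite{Janson} and used with martingales in, for example, \cite{Sattar}. Lemma~\ref{lem:H} is the classical perturbation bound for linear equations, which also appears in \cite[Lemma~22]{HKS}.

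What this note adds is that these tools \textbf{(1)} \emph{replace weak dependence} under switching and partial observation, and \textbf{(2)} \emph{recover the constants} of \cite{RPD}. Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} proves the theorem and Section~\ref{sec:conc} concludes. Two routine lemmas are checked in Section~\ref{sec:proofs}.

\section{Problem setup}
\label{sec:setup}

\textbf{Notation.}
Random objects are bold, $\mathbf{1}\{\cdot\}$ is an indicator, and $x[l]$ is the $l$-th coordinate of $x$. The set of finite words over $Q$ is $Q^*$, the empty word is $\epsilon$, and $|w|$ is the length of $w$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_n(\cdot)$ for the least singular value. Put $m'=m+n+1$ and $n_*=\max\{n,m\}$.

\textbf{Preliminaries on switched systems.}
The hypotheses are those of \cite{RPD}.

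\begin{Assumption}
\label{ass:main}
The system \eqref{eq:sys} has these properties.
\begin{enumerate}[a)]
\item The modes are i.i.d.\ with $p_q=\mathbb{P}[\bq(t)=q]>0$.
\item The vectors $\br(t)=[\bu^T(t),\bw^T(t),\bv(t)]^T\in\mathbb{R}^{m'}$ are i.i.d.\ and centered, with $\|\br(t)\|_\infty\le K_u$. The input $\bu(t)$ is independent of $(\bw(t),\bv(t))$ and has an invertible covariance matrix $\Sigma_u$.
\item The processes $\br$ and $\bq$ are independent.
\item Without noise, the system is minimal.
\item For some $P\succ0$ and $\gamma\in(0,1)$, every mode satisfies $A_q^TPA_q\prec(\gamma/n_Q)^2P$.
\end{enumerate}
\end{Assumption}

For $w=w_1\ldots w_k$ let $A_w=A_{w_k}\cdots A_{w_1}$ and $p_w=p_{w_1}\cdots p_{w_k}$, with $A_\epsilon=I_n$ and $p_\epsilon=1$. With $B'_q=[B_q\mid I_n\mid0]$, define the row vectors
\begin{align*}
M_{qw}&=CA_wB_q, & M_\epsilon&=D,\\
M'_{qw}&=CA_wB'_q, & M'_\epsilon&=[D\mid0\mid1].
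\end{align*}
Thus the \emph{Markov parameter} $M_w$ consists of the first $m$ coordinates of $M'_w$. The $j$ modes preceding time $t$ form the random word
\[
\bs_j(t)=\bq(t-j)\ldots\bq(t-1),\qquad \bs_0(t)=\epsilon .
\]

\begin{lemma}
\label{lem:series}
Under Assumption~\ref{ass:main} there is a constant $K_M$ with $\|M'_w\|_2\le K_M\gamma^{|w|}$ for all $w\in Q^*$. The system has a unique stationary trajectory. Its output is the uniformly convergent series
\begin{equation}
\label{eq:series}
\by(t)=\sum_{j\ge0}M'_{\bs_j(t)}\,\br(t-j),
\end{equation}
and $|\by(t)|\le K_y:=\sqrt{m'}K_MK_u/(1-\gamma)$ for any such $K_M$.
\end{lemma}

This is a geometric series estimate, see Section~\ref{sec:proofs}. As in \cite{RPD}, the data come from the stationary trajectory. We fix any $K_M$ as in the lemma. The constant $K_M$ of \cite{RPD} qualifies, since it satisfies $\|M'_w\|_2\le K_M(\gamma/n_Q)^{|w|}$.

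\textbf{Reduced basis Ho-Kalman algorithm.}
Take selections $\alpha=\{\eta_i\}_{i=1}^n$ and $\beta=\{(\mu_j,q_j,l_j)\}_{j=1}^n$, where $\eta_i,\mu_j$ are words of length at most $n-1$, $q_j\in Q$ and $l_j\in\{1,\ldots,m\}$. For $q\in Q$, $i,j\le n$ and $l\le m$, the \emph{Hankel matrices} have entries
\begin{align*}
(H_{\alpha,\beta})_{ij}&=M_{q_j\mu_j\eta_i}[l_j], &
(H_{\alpha,q})_{il}&=M_{q\eta_i}[l],\\
(H_{\alpha,q,\beta})_{ij}&=M_{q_j\mu_jq\eta_i}[l_j], &
(H_\beta)_{1j}&=M_{q_j\mu_j}[l_j].
\end{align*}
Let $\mathcal{W}$ be the set of words that occur here. Each has length at most $2n$.\footnote{We index $H_{\alpha,q}$ and $\mathcal{W}$ consistently with the definition of $M_w$; in \cite{RPD} their factors are printed in the opposite order. The order plays no role in the error analysis. The last entry $1$ of $M'_\epsilon$ accounts for $\bv$, as in the appendix of \cite{RPD}.}
The algorithm is run with selections for which $H_{\alpha,\beta}$ is invertible; these exist by minimality \cite{Bastug}. It returns
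\[
\bar A_q=H_{\alpha,\beta}^{-1}H_{\alpha,q,\beta},\quad
\bar B_q=H_{\alpha,\beta}^{-1}H_{\alpha,q},\quad
\bar C=H_\beta .
\]
This is the true system in another basis. Indeed, if $O$ has rows $CA_{\eta_i}$ and the $j$-th column of $R$ is column $l_j$ of $A_{\mu_j}B_{q_j}$, then $H_{\alpha,\beta}=OR$, $H_{\alpha,q,\beta}=OA_qR$, $H_{\alpha,q}=OB_q$ and $H_\beta=CR$.

\textbf{Empirical Markov parameters.}
For $|w|=k$ let
\begin{align*}
\bX_w(t)&=p_w^{-1}\,\mathbf{1}\{\bs_k(t)=w\}\,\by(t)\,\bu^T(t-k)\,\Sigma_u^{-1},\\
\est{M}_w&=\frac1{N-k}\sum_{t=k+1}^N\bX_w(t).
\end{align*}

\textbf{Estimates of the system matrices.}
Running the algorithm on $\est{M}_w$ in place of $M_w$ produces empirical Hankel matrices, marked by hats, and estimates $\est{A}_q,\est{B}_q,\est{C}$. The error $\mathbf{EstErr}$ is
\[
\max_{q\in Q}\big\{\|\est{A}_q-\bar A_q\|_F,\ \|\est{B}_q-\bar B_q\|_F,\ \|\est{C}-\bar C\|_F\big\},
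\]
and it is infinite if $\est{H}_{\alpha,\beta}$ is singular.

\section{Main result}
\label{sec:main}

We treat the Markov parameters first and the system matrices second. Fix $\delta\in(0,1)$ and put
\begin{align*}
K_{-1}&=\frac{\|\Sigma_u^{-1}\|_F}{\min_{w\in\mathcal{W}}p_w}, &
b&=\sqrt m\,K_{-1}K_yK_u,\\
L&=\log\frac{2m|\mathcal{W}|}{\delta}, &
\rho&=2\sqrt{(2n+1)L/N}.
\end{align*}

\begin{lemma}
\label{lem:M}
Let Assumption~\ref{ass:main} hold and $N>2(2n+1)$. Then $|M_w[l]|\le b$ for all $w\in\mathcal{W}$ and $l\le m$. With probability greater than $1-\delta$,
\begin{equation}
\label{eq:event}
|\est{M}_w[l]-M_w[l]|\le b\rho\quad\text{for all }w\in\mathcal{W},\ l\le m .
\end{equation}
\end{lemma}

\begin{proof}
Fix $w\in\mathcal{W}$ and $l\le m$, and let $k=|w|$, $d=k+1$. Let $\mathcal{F}_t$ be the $\sigma$-algebra generated by $(\bq(s),\br(s))_{s\le t}$. By Lemma~\ref{lem:series}, $\bX_w(t)$ is $\mathcal{F}_t$-measurable and $|\bX_w(t)[l]|\le b$.

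\textbf{Step 1: the conditional mean.} We claim that
\begin{equation}
\label{eq:key}
\E[\bX_w(t)\mid\mathcal{F}_{t-d}]=M_w .
\end{equation}
Let $\mathcal{G}$ be generated by $\mathcal{F}_{t-d}$ and the whole process $\bq$. The vectors $\br(s)$ with $s<t-k$ are $\mathcal{G}$-measurable. Those with $s\ge t-k$ are centered, and independent of each other and of $\mathcal{G}$. Hence
\[
\E[\br(t-j)\bu^T(t-k)\mid\mathcal{G}]=
\begin{cases}
[\Sigma_u\mid0]^T, & j=k,\\
0, & j\ne k.
\end{cases}
\]
Insert \eqref{eq:series} into $\bX_w(t)$. The words $\bs_j(t)$ are $\mathcal{G}$-measurable, so only the term $j=k$ survives:
\[
\E[\bX_w(t)\mid\mathcal{G}]=p_w^{-1}\,\mathbf{1}\{\bs_k(t)=w\}\,M_w .
\]
The indicator has mean $p_w$ and is independent of $\mathcal{F}_{t-d}$. This proves \eqref{eq:key}, and with it $|M_w[l]|\le b$.

\textbf{Step 2: concentration.}
Let $\mathbf{Z}_t=\bX_w(t)[l]-M_w[l]$. Hoeffding's lemma \cite{Hoeffding} states that $\E e^{\lambda(\bX-\E\bX)}\le e^{\lambda^2b^2/2}$ whenever $|\bX|\le b$ and $\lambda\in\mathbb{R}$. (The logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of a law on $[-b,b]$, so it is at most $b^2$.) Applied conditionally, with \eqref{eq:key}, it gives
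\[
\E[e^{\lambda\mathbf{Z}_t}\mid\mathcal{F}_{t-d}]\le e^{\lambda^2b^2/2}.
\]
The sum $\bS=\sum_{t=k+1}^N\mathbf{Z}_t$ has $T=N-k$ terms. Split it by the residue of $t$ modulo $d$ into sums $\bS_1,\ldots,\bS_d$ with $T_1,\ldots,T_d$ terms. Within $\bS_i$, all terms before $\mathbf{Z}_t$ are $\mathcal{F}_{t-d}$-measurable. Removing the last term repeatedly therefore gives $\E e^{\lambda\bS_i}\le e^{T_i\lambda^2b^2/2}$ for all $\lambda$. By H\"older's inequality,
\[
\E e^{\lambda\bS}\le\prod_{i=1}^d\big(\E e^{d\lambda\bS_i}\big)^{1/d}\le e^{dT\lambda^2b^2/2}.
\]
Apply Markov's inequality with $\lambda=\pm\rho/(db)$. Since $T>N/2$ and $d\le2n+1$,
\[
\mathbb{P}\big[|\bS|>Tb\rho\big]\le2e^{-T\rho^2/(2d)}<2e^{-L}=\frac{\delta}{m|\mathcal{W}|}.
\]
As $\bS/T=\est{M}_w[l]-M_w[l]$, a union bound gives \eqref{eq:event}.
\end{proof}

The passage to the system matrices is deterministic. The next lemma is proved in Section~\ref{sec:proofs}.

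\begin{lemma}
\label{lem:H}
Let $H\in\mathbb{R}^{n\times n}$ have $\varsigma=\sigma_n(H)>0$, and let $G$ have $n$ rows. Suppose that $\|\widehat H-H\|_F$ and $\|\widehat G-G\|_F$ are at most $\Delta\le\varsigma/2$. Then $\widehat H$ is invertible and
\[
\|\widehat H^{-1}\widehat G-H^{-1}G\|_F\le2(\varsigma+\|G\|_F)\,\Delta/\varsigma^2 .
\]
\end{lemma}

From now on $\varsigma=\sigma_n(H_{\alpha,\beta})$. Our bound involves
\[
\kappa=\sqrt{nn_*}\,b,\qquad K_1=\max\{1,\ 2(\varsigma+\kappa)/\varsigma^2\}.
\]
The constants of \cite{RPD} are $K'_u=\max\{K_u,K_u^2\}$ and
\begin{align*}
&K_\gamma=\frac{\gamma}{(1-\gamma)^3}+\frac{(2n+1)(n+2)}{1-\gamma}+1,\\
&K_0=\sqrt{m'}K'_uK_M\Big(\frac1{1-\gamma}+2(m'K_u+n_Q)K_\gamma\Big),\\
&K(\delta,N)=\sqrt m\,K_{-1}K_0\sqrt{8L/N},\\
&K_2=\sqrt{|\mathcal{W}|}\max\Big\{1,\frac{2\varsigma+4\sqrt2\,n_*K_{-1}K_yK_u}{\varsigma^2}\Big\}.
\end{align*}

\begin{theorem}[Main result]
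\label{thm:main}
Let Assumption~\ref{ass:main} hold and $N>2(2n+1)$.
\begin{enumerate}[a)]
\item If $\kappa\rho\le\varsigma/2$, then
\[
\mathbb{P}\big[\mathbf{EstErr}\le K_1\kappa\rho\big]>1-\delta .
\]
\item (The main theorem of \cite{RPD}.) If $K(\delta,N)\le\frac{\varsigma}{2|\mathcal{W}|\sqrt n}$, then
\[
\mathbb{P}\big[\mathbf{EstErr}<K_2K(\delta,N)\big]>1-\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) Each Hankel matrix has at most $nn_*$ entries. By Lemma~\ref{lem:M} its Frobenius norm is at most $\kappa$, and on the event \eqref{eq:event} its Frobenius distance from its empirical version is at most $\kappa\rho$. This settles $\est{C}$. For $\est{A}_q$ and $\est{B}_q$, apply Lemma~\ref{lem:H} with $\Delta=\kappa\rho$, $H=H_{\alpha,\beta}$, and $G=H_{\alpha,q,\beta}$ or $G=H_{\alpha,q}$.

b) We only compare constants. Keeping the middle term of $K_\gamma$ and using $K'_u\ge K_u$ gives
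\[
K_0\ge2m'(2n+1)(n+2)K_yK_u .
\]
Since $m'>n_*$, it follows that
\begin{equation}
\label{eq:compare}
\begin{aligned}
K(\delta,N)&\ge m'(n+2)\sqrt{8(2n+1)}\;b\rho\\
&>4n\sqrt{n_*}\,\kappa\rho>\sqrt n\,\kappa\rho .
\end{aligned}
\end{equation}
So the hypothesis of b) implies that of a). Also $m\le n_*$ gives $\kappa\le\sqrt n\,n_*K_{-1}K_yK_u$, whence $K_1\le\sqrt n\,K_2$. Together with \eqref{eq:compare}, this yields $K_1\kappa\rho<K_2K(\delta,N)$.
\end{proof}

\textbf{Discussion.}
By \eqref{eq:compare}, the bound in a) is smaller than the one in b) by a factor of at least $4\sqrt{nn_*}$. For fixed $K_M$, the error bound $b\rho$ on the Markov parameters grows like $(1-\gamma)^{-1}$ as $\gamma\to1$, while $K(\delta,N)$ grows like $(1-\gamma)^{-3}$.

Stability enters only through Lemma~\ref{lem:series}, whose proof uses only $A_q^TPA_q\preceq\gamma^2P$. Both parts of the theorem therefore hold under this weaker condition. The factor $1/n_Q$ serves in \cite{RPD} to sum over all $n_Q^j$ words of length $j$, whereas \eqref{eq:series} contains only the word that actually occurs.

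\textbf{Comparison with related results.}
The proof in \cite{RPD} writes the summands as a causal Bernoulli shift, makes the shift Lipschitz by saturating its arguments, and estimates an infinite sequence of Lipschitz constants. It converts these into a weak dependence coefficient and then applies a concentration theorem of the type introduced by Rio \cite{Rio}. The two steps of Lemma~\ref{lem:M} replace this chain. Step~1 is hardly an added cost, since it is the computation showing that $\est{M}_w$ is unbiased, carried out conditionally. We also do without mean-square stability theory and without a separate perturbation theorem for $\est{H}_{\alpha,\beta}^{-1}$.

Counting entries also avoids a gap in the original argument. There the squared Frobenius error of a Hankel matrix is bounded by $\sum_{w\in\mathcal{W}}\|\est{M}_w-M_w\|_F^2$. This can fail when one Markov parameter fills several entries, as $CAB$ does in the usual $2\times2$ Hankel matrix of a linear system. Part b) shows that the theorem is nevertheless correct with its stated constants.

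\section{Conclusions and future work}
\label{sec:conc}

The bound of \cite{RPD} follows from two properties of the summands $\bX_w(t)$: they are bounded, and they are conditionally unbiased at lag $|w|+1$. It would be interesting to adapt Step~1 to Markovian switching, where the conditional probability of a word depends on the preceding mode, and Step~2 to unbounded signals.

\section{Remaining proofs}
\label{sec:proofs}

\textbf{Proof of Lemma~\ref{lem:series}.}
Iterating $A_q^TPA_q\preceq\gamma^2P$ gives $A_w^TPA_w\preceq\gamma^{2|w|}P$. Hence
\[
\|A_w\|_2\le\big(\|P\|_2\|P^{-1}\|_2\big)^{1/2}\gamma^{|w|},
\]
so $K_M$ exists and the series
\[
\bx(t)=\sum_{j\ge1}A_{\bs_{j-1}(t)}B'_{\bq(t-j)}\br(t-j)
\]
converges uniformly. It solves the state equation, and it is stationary because it is a fixed function of the shifted i.i.d.\ sequence $(\bq,\br)$. The difference $\mathbf{e}$ of two stationary solutions is bounded in probability and satisfies $\mathbf{e}(t)=A_{\bs_j(t)}\mathbf{e}(t-j)$ for every $j$. Letting $j\to\infty$ gives $\mathbf{e}(t)=0$ almost surely. Substituting $\bx(t)$ into the output equation gives \eqref{eq:series}, whose $j$-th term is at most $K_M\gamma^j\sqrt{m'}K_u$ in absolute value. These bounds sum to $K_y$. \hfill$\blacksquare$

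\textbf{Proof of Lemma~\ref{lem:H}.}
Every unit vector $x$ satisfies $\|\widehat Hx\|_2\ge\varsigma-\Delta\ge\varsigma/2$. So $\widehat H$ is invertible and $\|\widehat H^{-1}\|_2\le2/\varsigma$. In the identity
\[
\widehat H^{-1}\widehat G-H^{-1}G=\widehat H^{-1}\big[(\widehat G-G)-(\widehat H-H)H^{-1}G\big],
\]
the bracket has Frobenius norm at most $\Delta+\Delta\|G\|_F/\varsigma$. Multiplying the two bounds proves the lemma. \hfill$\blacksquare$

\end{document}
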